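\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\dist}{dist}

\title[The minimum mean-squared error for sphere packings]{On the minimum of the mean-squared error\\ in $k$-means clustering of sphere packings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider $k$-means clustering for the normalized surface measure on $k$ unit spheres in $\R^n$ that may touch but do not overlap. Bodmann and George showed that two touching spheres are recovered as the optimal clusters when $n\ge3$. We prove that in dimensions $n\ge 7$, the individual spheres form the unique optimal partition for every $k$ and every arrangement, with a stability estimate whose constants depend on neither $k$ nor $n$. As a consequence, in these dimensions $k$-means exactly recovers large samples from the stochastic ball model, with no gap required between the balls. In dimensions $n\le5$, there are packings for which the individual spheres are not optimal. Only the dimension $n=6$ is left undecided.
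\end{abstract}
\maketitle

\section{Introduction}

The $k$-means problem asks for a partition of data into $k$ subsets that minimizes the mean squared distance of each point from the mean of its subset. This is the objective of Lloyd's algorithm \cite{Lloyd}, and it is the usual measure of distortion in vector quantization \cite{GL}. When the data come from a mixture of $k$ distributions, one would like the optimal subsets to be the components of the mixture. Whether they are is a property of the objective, and it has to be understood regardless of the algorithm used to minimize it.

A standard test case is the stochastic ball model \cite{NW,ABC}, in which equally many points are drawn from each of $k$ translates of a rotation-invariant distribution on the unit ball in $\R^n$. Let $\Delta$ be the smallest distance between two centers, so that the balls have disjoint interiors when $\Delta\ge2$. Most recovery results for large samples come from convex relaxations. The semidefinite relaxation of $k$-means succeeds if $\Delta>2\sqrt2(1+1/\sqrt n)$ \cite{ABC}, if $\Delta>2+k^2/n$ \cite{IMPV}, or if $\Delta>2+O(\sqrt{k/n})$ \cite{LLLSW}. For $k=2$, a linear relaxation succeeds if $\Delta>1+\sqrt3$ \cite{DK,DKW}. Each of these conditions requires a gap between the balls. For the semidefinite relaxation a gap is also necessary \cite{LLLSW}.

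The closest earlier result is that of Bodmann and George \cite{BG}, who studied the objective directly. For the surface measure on two touching unit spheres, they proved that the optimal partition consists of the two spheres if $n\ge3$, and that it does not if $n=2$. De Rosa and Khajavirad \cite{DK} obtained the corresponding result for two solid balls with $n\ge 3$, and pointed out that the recovery threshold of $k$-means in the stochastic ball model was unknown.

In this paper, we ask what happens for an arbitrary number of spheres in an arbitrary arrangement. For two spheres, symmetry reduces the problem to locating one hyperplane. For many spheres there is no such reduction, and a new type of competitor appears. The means can be placed in the holes of the packing, where each of them collects caps from many spheres. If the packing is dense, this can be better than placing the means at the centers. The question is therefore tied to upper bounds for sphere packings.

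Our results show that such competitors can win in dimensions $n\le5$, so the theorem of \cite{BG} does not extend to all $k$ when $n=3,4,5$. In every dimension $n\ge7$, on the other hand, the individual spheres are optimal for all $k$ and all packings. In these dimensions $\Delta\ge2$ also suffices for exact recovery from large samples. We do not settle the case $n=6$.

The proof uses two known ideas. The lower bound \eqref{eq:dual} below is weak duality for facility location \cite{JV}, which has been used for recovery by $k$-medoids and $k$-median relaxations \cite{NW,ABC,DM}. The sums over the packing that it produces are estimated with Blichfeldt's inequality \cite{Bl}, averaged over suitably placed spheres.

Section~\ref{sec:results} states the results and contains the short proof for low dimensions. Section~\ref{sec:proofs} treats $n\ge7$. There we reduce the estimates to dimension seven, establish the packing inequalities, bound what a single mean can save, and add up the savings.

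\section{Optimal partitions for a packing of spheres}\label{sec:results}

We begin with the objective function, in its versions for partitions and for sets of means.

\begin{definition}
Let $\rho$ be a Borel probability measure on $\R^n$ with compact support $S$. The {\it mean-squared error} of a Borel partition $\{S_1,\dots,S_k\}$ of $S$, and that of a finite non-empty set $C\subset\R^n$, are
$$
\mathcal E(S_1,\dots,S_k)=\sum_{i=1}^k\min_{c\in\R^n}\int_{S_i}\|x-c\|^2d\rho(x),
\qquad
D(C)=\int\min_{c\in C}\|x-c\|^2d\rho(x).
$$
\end{definition}

If $C$ consists of the means of the parts of positive measure, then $\mathcal E\ge D(C)$. Equality holds only if almost every point belongs to a part whose mean is nearest to it. Conversely, the Voronoi partition of any $C$ has error at most $D(C)$.

We call $P=\{p_1,\dots,p_k\}\subset\R^n$ a {\it packing} if $\|p_i-p_j\|\ge2$ for $i\ne j$. Let $\sigma_p$ be the normalized surface measure on $\mathbb S_p=\{x:\|x-p\|=1\}$. From now on,
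$$
\rho=\frac1k(\sigma_{p_1}+\dots+\sigma_{p_k}).
$$
Then $D(P)=1$, and this is also the error of the partition into individual spheres. Our main theorem is the following.

\begin{theorem}\label{thm:main}
Let $n\ge7$, $k\ge1$, and let $P=\{p_1,\dots,p_k\}$ be any packing in $\R^n$. Every non-empty $C\subset\R^n$ with at most $k$ elements satisfies
\begin{equation}\label{eq:main}
D(C)\ge1+\frac1{60k}\sum_{i=1}^k\min\Bigl\{\dist(p_i,C)^2,\frac1{81}\Bigr\}.
\end{equation}
In particular, up to relabeling and sets of probability zero, the spheres $\mathbb S_{p_1},\dots,\mathbb S_{p_k}$ form the only partition that minimizes $\mathcal E$.
\end{theorem}

The result carries over to other radial distributions and to finite samples, even when the balls touch.

\begin{corollary}\label{cor:sample}
Let $n\ge7$, let $P=\{p_1,\dots,p_k\}$ be a packing in $\R^n$, and let $\nu$ be a rotation-invariant probability measure on the closed unit ball. Draw $N$ points from the translate of $\nu$ by $p_i$ for each $i$, all independently. With probability tending to one as $N\to\infty$, these $k$ samples form the unique optimal $k$-means partition of the $kN$ points.
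\end{corollary}

In low dimensions, an elementary computation shows that Theorem~\ref{thm:main} fails.

\begin{theorem}\label{thm:low}
Let $n\le5$. For every sufficiently large $k$, there is a packing of $k$ pairwise disjoint unit spheres in $\R^n$ that has a partition into $k$ sets with $\mathcal E<0.98$.
\end{theorem}

\begin{proof}
Split $\{1,\dots,2m\}^n$ into the points with even and with odd coordinate sum, and multiply both sets by $\sqrt2$. This gives a packing $P$, which is a piece of the checkerboard lattice, and a set $C$ of the same size. Every $p\in P$ has a point of $C$ at distance $\sqrt2$, so the error for $\sigma_p$ is at most $3$. For all but a fraction $O(1/m)$ of the $p\in P$, the set $C$ contains all points $p\pm\sqrt2e_l$, where $e_1,\dots,e_n$ is the canonical basis. Hence
$$
D(C)\le3-2\sqrt2\,M_n+O(1/m),\qquad M_n=\int\max_l|u_l|\,d\sigma_0(u).
$$

We claim that $M_n>0.717$. Direct integration gives $M_1=1$ and $M_2=2\sqrt2/\pi$. In general, $M_n=\mathbb E\max_l|\gamma_l|/\mathbb E\|\gamma\|$ for a standard Gaussian vector $\gamma$. Comparing the Gaussian measure of a square with that of the centered disk of equal area gives P\'olya's inequality $\mathbb P(|\gamma_1|\le t)^2\le1-z$, where $z=e^{-2t^2/\pi}$. Thus
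$$
\mathbb E\max_l|\gamma_l|\ge\int_0^\infty\bigl(1-(1-z)^{n/2}\bigr)dt .
$$
Since $\sqrt{1-z}\le1-z/2$, the integrands for $n=3,4,5$ are at least $\frac32z-\frac12z^2$, $2z-z^2$ and $\frac52z-2z^2+\frac12z^3$. From $\int_0^\infty z^ldt=\pi/\sqrt{8l}$, the integrals exceed $1.27$, $1.43$ and $1.526$. The corresponding values of $\mathbb E\|\gamma\|=\sqrt2\,\Gamma(\frac{n+1}2)/\Gamma(\frac n2)$ are less than $1.596$, $1.881$ and $2.128$. This proves the claim.

It follows that $D(C)<0.973$ for large $m$. A slight dilation of $P$ and $C$ preserves this inequality and makes the spheres disjoint. Any large $k$ is reached by adding $o(k)$ remote points to both $P$ and $C$.
\end{proof}

For $n=6$, numerical integration gives $3-2\sqrt2M_6\approx1.01$, so this construction narrowly fails. Our estimates for the positive result do not reach this dimension either.

It remains to prove Theorem~\ref{thm:main} and Corollary~\ref{cor:sample}.

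\section{Proofs of the results in dimensions $n\ge 7$}\label{sec:proofs}

The plan is to assign the provisional error $1+\frac{19}{81}$ to each sphere that has no mean within distance $1/9$ of its center. Each such sphere frees at most one mean for use elsewhere. We show that a freed mean saves at most $\frac3{13}<\frac{19}{81}$, wherever it is placed. The difference, together with the cost of displacing the other means from the centers, covers what those other means save on neighboring spheres.

Throughout, $n\ge7$ and $z_+=\max\{z,0\}$. All decimal bounds come from evaluating the displayed formulas at the stated points and rounding in the safe direction.

\subsection{Reduction to dimension seven}

Under $\sigma_0$, a single coordinate has the density $\varphi_n(t)=A_n(1-t^2)_+^{(n-3)/2}$, where $A_n$ is a normalization constant and $A_7=15/16$. Let
$$
H_n(\tau)=\int(t-\tau)_+\varphi_n(t)\,dt .
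$$
Then $H_n(\tau)=-\tau$ for $\tau\le-1$ and $H_n(\tau)=0$ for $\tau\ge1$. For $|\tau|\le1$,
\begin{equation}\label{eq:H7}
H_7(\tau)=\tfrac1{32}(1-\tau)^4Q(\tau),\qquad Q(\tau)=5+4\tau+\tau^2 .
\end{equation}
If $\|x\|=r>0$ and $a>0$, expanding the square gives
\begin{equation}\label{eq:avg}
\int\bigl(b-\|x-au\|^2\bigr)_+d\sigma_0(u)=2ar\,H_n\Bigl(\frac{r^2+a^2-b}{2ar}\Bigr).
\end{equation}

Standard likelihood-ratio arguments transfer inequalities from $H_7$ to $H_n$.

\begin{lemma}\label{lem:dim}
\begin{enumerate}
\item[(a)] We have $H_n\le H_7$.
\item[(b)] Let $\tau\ge0$, $b_l\ge0$ and $\sum_lb_l\le a$. If $aH_7(\tau)\le\sum_lb_lH_7(\tau_l)$, then $aH_n(\tau)\le\sum_lb_lH_n(\tau_l)$.
\item[(c)] If $0\le\tau'\le\tau<1$, then
$$
\frac{H_n(\tau')}{H_n(\tau)}\ge\Bigl(\frac{1-\tau'^2}{1-\tau^2}\Bigr)^{(n-7)/2}\frac{H_7(\tau')}{H_7(\tau)} .
$$
\end{enumerate}
\end{lemma}

\begin{proof}
Write $H_n(\tau)=\int_0^1h_\tau\varphi_n\,dt$ with $h_\tau(t)=(t-\tau)_++(-t-\tau)_+$. On $[0,1)$, the function $h_\tau$ is non-negative and piecewise linear with slopes $0$ or $1$, and $\omega=\varphi_n/\varphi_7$ is non-increasing. Chebyshev's integral inequality gives (a).

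For (b), the function $h=\sum_lb_lh_{\tau_l}-ah_\tau$ is non-negative for $t\le\tau$ and non-increasing for $t\ge\tau$. So either $h\ge0$ on $[0,1]$, or it changes sign once, from positive to negative, at some $t_0<1$. In the second case $\int_0^1h\varphi_n\,dt\ge\omega(t_0)\int_0^1h\varphi_7\,dt\ge0$.

For (c), we may assume $\tau'>0$ by continuity. With $q=1-\tau^2$, the substitution $1-t^2=qw$ yields
$$
H_n(\tau)=\frac{A_n}2q^{(n-1)/2}\int_0^1\chi\bigl((\tau^{-2}-1)(1-w)\bigr)w^{(n-3)/2}dw,
\qquad\chi(z)=1-(1+z)^{-1/2}.
$$
The function $z\chi'(z)/\chi(z)=(1+\sqrt{1+z})/(2+2z)$ is decreasing. Hence the integrand for $\tau'$, divided by that for $\tau$, is non-decreasing in $w$. If we normalize the two integrands for $n=7$ to be probability densities, the mean of $w^{(n-7)/2}$ is therefore at least as large for $\tau'$ as for $\tau$. This is the claim.
\end{proof}

We fix $\lambda=19/81$ and $L=19/9$, so that $1+\lambda=(10/9)^2$. The saving that a mean at distance $r=\|x\|$ from the center of a sphere achieves, relative to the error $1+\lambda$, is
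$$
f_n(r)=\int\bigl(1+\lambda-\|x-u\|^2\bigr)_+d\sigma_0(u)=2rH_n\Bigl(\frac{r^2-\lambda}{2r}\Bigr).
$$
It vanishes for $r\ge L$, and $f_n\le f_7$. To estimate it, we define
$$
U(r)=r^3+8.445r^2+23.161r+7.402+\frac{0.712}r,\qquad K(r)=\frac{U(r)}{1024(L+r)^4}.
$$

\begin{lemma}\label{lem:f}
The function $s\mapsto f_7(\sqrt s)$ is convex, and $K$ is decreasing on $[1,\infty)$. For $r\ge0.8$,
$$
f_7(r)\le\tfrac1{1024}(L-r)_+^4U(r)=K(r)(L^2-r^2)_+^4 .
$$
\end{lemma}

\begin{proof}
With $s=r^2$ and $\tau=(s-\lambda)/(2r)$, two differentiations give
$$
\frac{d^2}{ds^2}f_7(\sqrt s)=\varphi_7(\tau)\Bigl(\frac{(s+\lambda)^2}{8r^5}-\frac{1-\tau^2}{12r^3}\Bigr).
$$
This is non-negative because $(s+\lambda)^2\ge4\lambda s$ and $\lambda>1/6$. For $r\ge1$ we have $(L+r)U'(r)\le(r+2.12)(3r^2+17r+24)<4U(r)$, so $K$ decreases.

For $0.8\le r<L$, formula \eqref{eq:H7} gives
\begin{align*}
\frac{1024f_7(r)}{(L-r)^4}&=r^{-5}\bigl(r+\tfrac19\bigr)^4\bigl(r^4+8r^3+(20-2\lambda)r^2-8\lambda r+\lambda^2\bigr)\\
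&=r^3+\frac{76}9r^2+\frac{1876}{81}r+\frac{5396}{729}+\frac{4670}{6561\,r}+\sum_{l=2}^5\frac{a_l}{r^l},
\end{align*}
with $a_2<-0.006$, $a_3<0$ and $a_4,a_5<2\cdot10^{-5}$. The last sum is negative, so the whole expression is at most $U(r)$.
\end{proof}

We record the following values for later use:
\begin{gather}
f_7(\tfrac19)=\tfrac29,\quad f_7(0.2)<0.2009,\quad f_7(0.59)<0.1328,\quad f_7(\sqrt{0.72})<0.086,\label{eq:fval}\\
K(\tfrac{17}9)<3.38\cdot10^{-4},\quad K(1.8)<3.46\cdot10^{-4},\quad K(1.41)<3.83\cdot10^{-4}.\label{eq:Kval}
\end{gather}

\subsection{Sums over the centers of a packing}

The first inequality in the next lemma is due to Blichfeldt \cite{Bl}. In dimension seven we need slightly more, and replace $z_+$ by
$$
\psi(z)=z_++\bigl(\tfrac14-|z|\bigr)_+^2 .
$$
Refinements of this kind go back to Rankin \cite{Ra}, and the quadratic kernel in the proof follows the method of \cite{DGS}. We claim no novelty for the lemma, but prove it in the form we need.

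\begin{lemma}\label{lem:Bl}
Let $P$ be a packing in $\R^n$, let $y\in\R^n$, and put $z_j=2-\|p_j-y\|^2$. Then $\sum_j(z_j)_+\le2$. If $n=7$, then $\sum_j\psi(z_j)\le2$.
\end{lemma}

\begin{proof}
Put $x_j=p_j-y$. Then $2\langle x_i,x_j\rangle\le-z_i-z_j$ for $i\ne j$, and $2\|x_j\|^2=4-2z_j$. For weights $\theta_j\ge0$ with $T=\sum\theta_j>0$ and $T_2=\sum\theta_j^2$, expanding $\|\sum\theta_jx_j\|^2\ge0$ gives
\begin{equation}\label{eq:wB}
\sum_j\theta_jz_j\le2T_2/T .
\end{equation}
Taking $\theta_j=1$ when $z_j>0$, and $\theta_j=0$ otherwise, proves the first claim.

Now let $n=7$ and choose $\theta_j=\min\{1,(2z_j+\frac12)_+\}$, so that $\psi(z_j)=\theta_jz_j+\frac14\theta_j(1-\theta_j)$. If $T=0$ there is nothing to prove. If $0<T\le8$, then \eqref{eq:wB} gives
$$
\sum_j\psi(z_j)\le\frac{2T_2}T+\frac{T-T_2}4\le\frac{2T_2}T+\frac{2(T-T_2)}T=2 .
$$

It remains to show that $T\le8$. Discard the points with $\theta_j=0$, so that $s_j=\|x_j\|^2<9/4$ for all $j$. If some $x_j=0$, it is the only point left and $T=1$. Otherwise, move each point with $s_j<7/4$ radially outward until $s_j=7/4$, one point at a time. The mutual distances remain at least $2$, because $t\mapsto\|tx_j-x_i\|$ is convex, less than $2$ at $t=0$, and at least $2$ at $t=1$. The weights are unchanged, and now $\theta_j=\frac92-2s_j$ for all $j$.

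Consider
$$
k_{ij}=\bigl(4-\|x_i-x_j\|^2\bigr)\|x_i+x_j\|^2=4(s_i+s_j)-(s_i+s_j)^2+8\langle x_i,x_j\rangle+4\langle x_i,x_j\rangle^2 .
$$
We have $k_{ij}\le0$ for $i\ne j$, and $k_{jj}=16s_j$. Let $m\ge7/4$ and $\varsigma^2$ be the mean and variance of the $s_j$ with respect to the weights $\theta_j/T$. The matrix $\sum\theta_jx_jx_j^{\mathsf T}$ has size $7\times7$ and trace $mT$, so $\sum_{i,j}\theta_i\theta_j\langle x_i,x_j\rangle^2\ge m^2T^2/7$. Also $\sum_{i,j}\theta_i\theta_j\langle x_i,x_j\rangle\ge0$. Therefore
$$
T^2\beta\le\sum_{i,j}\theta_i\theta_jk_{ij}\le16\sum_j\theta_j^2s_j=T\beta',
$$
where $\beta=8m-\frac{24}7m^2-2\varsigma^2$ and $\beta'=72m-32m^2-32\varsigma^2>0$. Since $8\beta-\beta'=\frac{32}7m(m-\frac74)+16\varsigma^2\ge0$, we get $\beta>0$ and $T\le\beta'/\beta\le8$.
\end{proof}

We average this lemma over $y$ in a sphere of radius $a$ about a point $c$. For $r=\|x\|$, let
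$$
g_{n,a}(r)=\int\bigl(2-\|x-au\|^2\bigr)_+d\sigma_0(u).
$$
Lemma~\ref{lem:Bl} and Jensen's inequality give, for every $c\in\R^n$,
\begin{equation}\label{eq:g}
\sum_jg_{n,a}(\|p_j-c\|)\le2,\qquad g_{n,a}(r)\ge2-a^2-r^2 .
\end{equation}

We use three choices of the sphere. For the first, put $G_n=g_{n,1/\sqrt2}$ if $n\ge8$, and $G_7(r)=\int\psi(2-\|x-u/\sqrt2\|^2)\,d\sigma_0(u)$. In all dimensions $n\ge7$, we then have
\begin{equation}\label{eq:G}
\sum_jG_n(\|p_j-c\|)\le2,\qquad G_n(r)\ge g_{n,1/\sqrt2}(r)\ge\tfrac32-r^2 .
\end{equation}

The other two choices control the neighbors of a given center $p_i$. For $\|x\|\ge2$ and a unit vector $e$, define
$$
V_n(x)=\frac{16}{25}\,g_{n,5/4}(\|x\|),\qquad W_n(x,e)=\frac1{1.39}\,g_{n,\sqrt3/2}(\|x-0.8e\|).
$$
Apply \eqref{eq:g} with $c=p_i$ and with $c=p_i+0.8e$, and subtract the term $j=i$. Since $1.39=\frac34+0.8^2$, the result is
\begin{equation}\label{eq:VW}
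\sum_{j\ne i}V_n(p_j-p_i)\le1,\qquad\sum_{j\ne i}W_n(p_j-p_i,e)\le1 .
\end{equation}

In dimension seven, these weights dominate fourth powers of the quadratic expressions
$$
X(x,e)=\frac{5.04-\|x-0.8e\|^2}{0.8}=\frac12+2\langle x,e\rangle-\frac54\delta,\qquad Y(x)=1-2\delta,
$$
where $\delta=\|x\|^2-4\ge0$. Note that $X\le9/2$, because $\|x-0.8e\|\ge1.2$.

\begin{lemma}\label{lem:XY}
For $\|x\|\ge2$, we have $Y(x)_+^4\le176\,V_7(x)$ and $X(x,e)_+^4\le2750\,W_7(x,e)$.
\end{lemma}

\begin{proof}
For the first inequality, assume $Y>0$ and let $r=\|x\|$. By \eqref{eq:avg}, $V_7=\frac85rH_7(\tau)$ with $\tau=(r^2-\frac7{16})/(\frac52r)$. At $r=2$ we have $\tau=0.7125$. The derivative of $\tau$ with respect to $r^2$ is $(r^2+\frac7{16})/(5r^3)$, which lies in $(0,0.111)$ for $r\ge2$. Thus $\tau\ge0.7125$ and $1-\tau\ge0.2875\,Y$. By \eqref{eq:H7},
$$
V_7\ge\tfrac1{10}(0.2875)^4Q(0.7125)\,Y^4\ge Y^4/176 .
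$$

For the second inequality, assume $X>0$ and let $w=\sqrt3\,\|x-0.8e\|$, so that $4.32\le w^2<15.12$. Then $1.39\,W_7=wH_7(\tau)$ with $\tau=\frac w3-\frac5{4w}\in[0,1]$.

We first show that $Q(\tau)\ge2.53w$. Substituting $w=\frac12(3\tau+\sqrt{9\tau^2+15})$, isolating the root and squaring turns this into
$$
0.996625+2.05\tau-4.36\tau^2+0.41\tau^3+\tau^4\ge0 .
$$
This holds on $[0,1]$, since $0.996+\tau^4\ge1.99\tau^2$ and $2.05\tau+0.41\tau^3\ge2.46\tau^2$.

Next, $\sqrt w\le(w+2.89)/3.4$, so
$$
\sqrt w\,(1-\tau)\ge\frac{3.4\,(w-w^2/3+5/4)}{w+2.89}\ge0.3535\Bigl(5.04-\frac{w^2}3\Bigr)=0.3535\cdot0.8\,X .
$$
To check the second step, multiply it by $3(w+2.89)$ and put $z=w-2.9\ge-0.9$. It becomes
$$
(0.3535z+0.697065)z^2-0.020748z+0.00220685\ge0 .
$$
The bracket exceeds $0.37$, and $0.020748^2<4\cdot0.37\cdot0.0022$, so this is true. Combining the two estimates with \eqref{eq:H7} gives
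$$
W_7\ge\frac{2.53\,(0.2828)^4}{32\cdot1.39}X^4\ge\frac{X^4}{2750}. \qedhere
$$
\end{proof}

\begin{corollary}\label{cor:transfer}
Let $\|x\|\ge2$, $a\ge\|x\|$, $\tau\ge0$, and let $b_1,b_2,b_3\ge0$ have sum at most $1/2$. If
$$
aH_n(\tau)\le b_1V_n(x)+b_2W_n(x,e)+b_3W_n(x,e')
$$
holds for $n=7$, then it holds for all $n\ge7$. This applies in particular when the left-hand side is $f_n(\|x-ve\|)$ with $0\le v\le1$.
\end{corollary}

\begin{proof}
By \eqref{eq:avg}, each of the three weights has the form $bH_n(\tau')$, where $b\le2\|x\|$ and neither $b$ nor $\tau'$ depends on $n$. Now apply Lemma~\ref{lem:dim}(b).
\end{proof}

\subsection{The saving achieved by a single mean}

We first compare $f_n$ with $G_n$.

\begin{lemma}\label{lem:far}
If $r\ge0.59$, then $\frac{26}3f_n(r)\le G_n(r)$.
\end{lemma}

\begin{proof}
We may assume $r<L$. Write $g_n=g_{n,1/\sqrt2}$ and $y=\sqrt2\,r$. Then
$$
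f_n(r)=2rH_n(\tau),\quad\tau=\frac{r^2-\lambda}{2r}\ge0,\qquad g_n(r)=yH_n(\tau'),\quad\tau'=\frac{y^2-3}{2y}.
$$

{\it Case I: $n=7$.} By \eqref{eq:fval}, the inequality $\frac{26}3f_7(r)\le\frac32-r^2$ holds at $r=0.59$ and at $r=\sqrt{0.72}$. By convexity in $r^2$, it holds in between. Hence $\frac{26}3f_7\le g_7$ for $y\le1.2$.

For $y\ge1.2$, formula \eqref{eq:H7} gives $g_7(r)=(3-y)^4Z(y)/2048$, with
$$
Z(y)=y^3+12y^2+52y+84+\frac{30}y-\frac{44}{y^2}-\frac{28}{y^3}+\frac{12}{y^4}+\frac9{y^5}.
$$
By Lemma~\ref{lem:f},
\begin{equation}\label{eq:ratio}
\frac{g_7(r)}{f_7(r)}\ge F_1(y)F_2(y),\qquad
F_1(y)=\frac{2Z(y)}{U(y/\sqrt2)},\quad F_2(y)=\Bigl(\frac{3-y}{\sqrt2L-y}\Bigr)^4 .
\end{equation}
The factor $F_2$ is increasing, since $\sqrt2L<3$.

For any constant $b\ge7$, the function $2Z(y)-bU(y/\sqrt2)$ is concave on $[1.2,3]$. Indeed, its coefficients of $y^3$ and $y^2$ are negative, the term $-0.712\sqrt2\,b/y$ is concave, and the negative powers in $Z$ have second derivative
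$$
y^{-7}(60y^4-264y^3-336y^2+240y+270)\le y^{-5}(-84y-336+387.5)<0 .
$$
Consequently, if $F_1\ge b\ge7$ at both endpoints of a subinterval of $[1.2,3]$, then $F_1\ge b$ on the whole subinterval.

For $y\ge\sqrt3$, that is, for $\tau'\ge0$, we also use
$$
G_7(r)-g_7(r)=\int\bigl(\tfrac14-y|\xi|\bigr)_+^2\varphi_7(\tau'+\xi)\,d\xi .
$$
Only $\xi^2\le1/48$ contributes. For such $\xi\ge0$, we claim that
$$
\tfrac12\bigl(\varphi_7(\tau'+\xi)+\varphi_7(\tau'-\xi)\bigr)\ge\tfrac{23}{24}\varphi_7(\tau').
$$
If $\tau'+\xi\le1$ and $q=1-\tau'^2$, the left-hand side is $A_7(q^2+(4-6q)\xi^2+\xi^4)$. This is at least $A_7q^2(1-2\xi^2)$, because $(1-q)(2-q)\ge0$. If $\tau'+\xi>1$, then $1-\tau'+\xi\ge2(1-\tau')$ and $1+\tau'-\xi\ge0.85(1+\tau')$, so $\varphi_7(\tau'-\xi)\ge2\varphi_7(\tau')$. This proves the claim. Since $\int(\frac14-y|\xi|)_+^2d\xi=1/(96y)$, we obtain
$$
\frac{G_7(r)}{g_7(r)}\ge F_3(y)=1+\frac{115}{384}\cdot\frac{(1+\tau')^2}{y^2(1-\tau')^2Q(\tau')}.
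$$
This factor is increasing, because $(1+\tau')^2/Q(\tau')$ increases and $y(1-\tau')=\frac12(3-y)(1+y)$ decreases. For $y<\sqrt3$ we put $F_3=1$.

The three factors have the following lower bounds.
$$
\begin{array}{c|cccccc}
y&1.2&\sqrt3&2&2.2&2.4&3\\\hline
F_1&8.850&8.433&8.133&7.922&7.730&7.264\\
F_2&1.032&1.046&1.059&1.075&1.102&\\
F_3&1&1.019&1.034&1.053&1.093&
\end{array}
$$
On each of the five intervals, we bound $F_1$ by its entry at the right endpoint, and $F_2$ and $F_3$ by their entries at the left endpoint. The products exceed $8.70$, $8.668$, $8.674$, $8.75$ and $8.74$. All of these are larger than $26/3$.

{\it Case II: $n\ge8$.} For $y\le\sqrt3$, Case I showed that $\frac{26}3f_7\le g_7$, and Lemma~\ref{lem:dim}(b) gives the claim. For $y\ge\sqrt3$, the table and \eqref{eq:ratio} give $1.093\,g_7/f_7\ge26/3$. In this range $\tau'\ge0$ and
$$
\frac{1-\tau'^2}{1-\tau^2}=\frac{2(\frac92-r^2)(r^2-\frac12)}{(L^2-r^2)(r^2-\frac1{81})}\ge2-\frac1{r^2}\ge\frac43 .
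$$
Lemma~\ref{lem:dim}(c) now yields $g_n/f_n\ge\sqrt{4/3}\,g_7/f_7\ge26/3$.
\end{proof}

For a mean close to a center $p_i$, we use the weights $V_n$ and $W_n$ instead. Write the mean as $p_i+ve$, with $\|e\|=1$ and $0\le v\le0.59$, and write another center as $p_i+x$. With $B(v)=\frac{37}{81}-\frac v2-v^2$, we have the identity
$$
L^2-\|x-ve\|^2=B(v)+vX-\bigl(1-\tfrac54v\bigr)\delta .
$$
The factor $1-\frac54v$ is positive, and $1-\frac54v-2B(v)=\frac7{81}-\frac v4+2v^2>0$. Together with $X\le9/2$, this gives
\begin{equation}\label{eq:split}
\bigl(L^2-\|x-ve\|^2\bigr)_+\le
\begin{cases}
B(v)Y_++vX_+&\text{if }B(v)\ge0,\\
\bigl(v+\frac29B(v)\bigr)X_+&\text{if }B(v)<0 .
\end{cases}
\end{equation}

\begin{lemma}\label{lem:free}
If $P$ is a packing and $\dist(c,P)\ge1/9$, then $\sum_jf_n(\|p_j-c\|)\le3/13$.
\end{lemma}

\begin{proof}
If $\dist(c,P)\ge0.59$, this follows from Lemma~\ref{lem:far} and \eqref{eq:G}. Otherwise $c=p_i+ve$ for some $i$, with $1/9\le v\le0.59$. Put
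$$
(\alpha,\beta)=
\begin{cases}
\bigl(3.643B(v),\,7.242v\bigr)&\text{if }B(v)\ge0,\\
\bigl(0,\,7.242(v+\frac29B(v))\bigr)&\text{if }B(v)<0 .
\end{cases}
$$
Since $176<3.643^4$ and $2750<7.242^4$, Lemma~\ref{lem:XY} bounds the right-hand side of \eqref{eq:split} by $\alpha V_7^{1/4}+\beta W_7^{1/4}$. We have $\|x-ve\|\ge2-v$, so Lemma~\ref{lem:f} and convexity of the fourth power give, for $n=7$,
\begin{equation}\label{eq:mid}
f_n(\|x-ve\|)\le K(2-v)(\alpha+\beta)^3\bigl(\alpha V_n(x)+\beta W_n(x,e)\bigr).
\end{equation}

In the two cases, $\alpha+\beta$ is at most
$$
1.6641+5.4205v-3.643v^2\qquad\text{and}\qquad0.7352+6.4374v-1.6093v^2,
$$
respectively. Only the first case occurs for $v\le0.2$. The first quadratic is less than $1.966+20.75v^2$, and both are less than $2.74+3.56v^2$, because the three differences have positive leading coefficients and negative discriminants. By \eqref{eq:Kval},
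$$
K(2-v)(\alpha+\beta)^4\le R(v)=
\begin{cases}
3.46\cdot10^{-4}(1.966+20.75v^2)^4&\text{if }1/9\le v\le0.2,\\
3.83\cdot10^{-4}(2.74+3.56v^2)^4&\text{if }0.2<v\le0.59 .
\end{cases}
$$

As $R(v)<0.1$, Corollary~\ref{cor:transfer} extends \eqref{eq:mid} to all $n\ge7$. Summing over $x=p_j-p_i$ with \eqref{eq:VW}, and adding the term $j=i$, we get
$$
\sum_jf_n(\|p_j-c\|)\le f_7(v)+R(v).
$$
On each of the two intervals, the right-hand side is convex in $v^2$. By \eqref{eq:fval}, its endpoint values are less than $0.2307$ and $0.2221$ on the first interval, and less than $0.2274$ and $0.2289$ on the second. All four numbers are less than $3/13=0.23076\ldots$.
\end{proof}

The last lemma bounds what a mean within distance $1/9$ of one center saves on another sphere. Its two parts cover the cases in which that sphere lacks or has a nearby mean of its own.

\begin{lemma}\label{lem:near}
Let $\|x\|\ge2$, let $e,e'$ be unit vectors, and let $v,v'\in[0,1/9]$. Then
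\begin{align}
f_n(\|x-ve\|)&\le0.00356\,V_n(x)+0.89\,v^2W_n(x,e),\label{eq:near1}\\
\int\bigl(\|u-v'e'\|^2-\|u+x-ve\|^2\bigr)_+d\sigma_0(u)&\le0.4\,v^2W_n(x,e)+0.05\,v'^2W_n(x,e').\label{eq:near2}
\end{align}
\end{lemma}

\begin{proof}
Put $\theta=0.9-1.25v$. By Lemma~\ref{lem:f}, \eqref{eq:Kval}, \eqref{eq:split} and convexity,
$$
f_7(\|x-ve\|)\le3.38\cdot10^{-4}\Bigl(\frac{B(v)^4}{\theta^3}Y_+^4+\frac{v^4}{(1-\theta)^3}X_+^4\Bigr).
$$
We have $0<B(v)\le\frac{37}{81}(1-1.09v)$. Also $(1-1.09v)^{4/3}\le\theta/0.9$ on $[0,1/9]$, since the left-hand side is convex and the inequality holds at both endpoints. Hence $B(v)^4/\theta^3\le(37/81)^4/0.729<0.0598$. The inequality of arithmetic and geometric means gives
$$
(1-\theta)^3=(0.1+0.625v+0.625v)^3\ge1.05v^2 .
$$
With Lemma~\ref{lem:XY}, these bounds yield \eqref{eq:near1} for $n=7$. Corollary~\ref{cor:transfer} extends it to all $n\ge7$.

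For \eqref{eq:near2}, put $\xi=x-ve$ and $d=\|\xi+v'e'\|\ge\|x\|-2/9\ge16/9$. The integral equals $2dH_n(\tau)$, with $\tau=(\|\xi\|^2-v'^2)/(2d)\ge0$. From $4d\le4+d^2$ we get
\begin{align*}
4d(1-\tau)&\le4+d^2-2\|\xi\|^2+2v'^2=4-\|x-ve-v'e'\|^2+4v'^2\\
&\le-\delta+2v\langle x,e\rangle+2v'\langle x,e'\rangle+4v'^2\le vX(x,e)+v'X(x,e').
\end{align*}
The last step uses $4v'^2\le v'/2$ and $\frac54(v+v')\le1$. By \eqref{eq:H7}, $H_7(\tau)\le\frac5{16}(1-\tau)_+^4$. Convexity with weights $\frac13$ and $\frac23$ then gives
\begin{align*}
2dH_7(\tau)&\le\frac5{2048d^3}\bigl(vX(x,e)_++v'X(x,e')_+\bigr)^4\\
&\le4.35\cdot10^{-4}\Bigl(27v^4X(x,e)_+^4+\frac{27}8v'^4X(x,e')_+^4\Bigr).
\end{align*}
Since $v^2,v'^2\le1/81$, Lemma~\ref{lem:XY} yields \eqref{eq:near2} for $n=7$. As $2d\ge\|x\|$, Corollary~\ref{cor:transfer} applies again.
\end{proof}

\subsection{The lower bound for the mean-squared error}

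We now add up the savings.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $I$ be the set of indices $i$ with $v_i=\dist(p_i,C)<1/9$, and let $m=k-|I|$. For $i\in I$, choose a point $c_i=p_i+v_iu_i$ of $C$ nearest to $p_i$, where $\|u_i\|=1$. These points are distinct, so $C$ has at most $m$ other points. We call the other points {\it free}.

On $\mathbb S_{p_j}$, define the provisional error
$$
\alpha_j(x)=
\begin{cases}
\|x-c_j\|^2&\text{if }j\in I,\\
1+\lambda&\text{if }j\notin I .
\end{cases}
$$
In both cases $\alpha_j\le(10/9)^2=1+\lambda$. Hence the saving
$$
J_j(c)=\int\bigl(\alpha_j(x)-\|x-c\|^2\bigr)_+d\sigma_{p_j}(x)
$$
is at most $f_n(\|p_j-c\|)$. For every $x\in\mathbb S_{p_j}$,
\begin{equation}\label{eq:dual}
\min_{c\in C}\|x-c\|^2\ge\alpha_j(x)-\sum_{c\in C}\bigl(\alpha_j(x)-\|x-c\|^2\bigr)_+ .
\end{equation}
Integrating and summing over $j$ gives
\begin{equation}\label{eq:total}
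kD(C)\ge k+\sum_{i\in I}v_i^2+\lambda m-\sum_{c\in C}\sum_{j=1}^kJ_j(c).
\end{equation}
We estimate the double sum separately for the two kinds of points in $C$.

{\it Case I: free points.} We claim that $\sum_jJ_j(c)\le3/13$ for every free $c$. If $\dist(c,P)\ge1/9$, this is Lemma~\ref{lem:free}. Otherwise $\|c-p_i\|<1/9$ for some $i$, and then $i\in I$. Since $v_i\le\|c-p_i\|$,
$$
J_i(c)\le\int2\langle u,c-c_i\rangle_+\,d\sigma_0(u)=2\|c-c_i\|H_n(0)\le\tfrac49\cdot\tfrac5{32}<0.07 .
$$
All other centers are at distance more than $0.59$ from $c$. By Lemma~\ref{lem:far} and \eqref{eq:G},
$$
\sum_{j\ne i}J_j(c)\le\tfrac3{26}\bigl(2-G_n(\|p_i-c\|)\bigr)\le\tfrac3{26}\bigl(\tfrac12+\tfrac1{81}\bigr)<0.06 .
$$
This proves the claim. The free points therefore contribute at most $3m/13$.

{\it Case II: the points $c_i$ with $i\in I$.} By definition, $J_i(c_i)=0$. For $j\ne i$, we apply Lemma~\ref{lem:near} with $x=p_j-p_i$. Using $V_n(x)=V_n(-x)$ and $W_n(x,e)=W_n(-x,-e)$, we obtain
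$$
J_j(c_i)\le0.89\,v_i^2W_n(p_j-p_i,u_i)+
\begin{cases}
0.05\,v_j^2W_n(p_i-p_j,-u_j)&\text{if }j\in I,\\
0.00356\,V_n(p_i-p_j)&\text{if }j\notin I .
\end{cases}
$$
Sum the first term over $j$ for fixed $i$, and the second term over $i$ for fixed $j$. By \eqref{eq:VW}, the points $c_i$ together contribute at most $0.94\sum_{i\in I}v_i^2+0.00356\,m$.

Inserting both bounds in \eqref{eq:total} gives
$$
k\bigl(D(C)-1\bigr)\ge0.06\sum_{i\in I}v_i^2+\Bigl(\frac{19}{81}-\frac3{13}-0.00356\Bigr)m .
$$
The coefficient of $m$ exceeds $0.00023>1/(60\cdot81)$, which proves \eqref{eq:main}.

Finally, suppose that a partition has $\mathcal E\le1$. Its set of means $C$ satisfies $D(C)\le1$, so $C=P$ by \eqref{eq:main}. Then $\mathcal E=D(C)$, and almost every point belongs to a part with a nearest mean. Apart from the finitely many points of contact, the only point of $P$ nearest to $x\in\mathbb S_{p_i}$ is $p_i$. Thus the parts are the individual spheres, up to sets of probability zero.
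\end{proof}

The passage to samples starts with the usual consistency argument for $k$-means \cite{Po}.

\begin{proof}[Proof of Corollary~\ref{cor:sample}]
The claim is clear if $\nu$ is the point mass at the origin, so assume that it is not. Let $D_\nu$ be the mean-squared error for the average of the $k$ translates of $\nu$. The measure $\nu$ is a mixture of uniform measures on spheres of radii $r\in[0,1]$. For $r>0$, apply Theorem~\ref{thm:main} to $P/r$ and $C/r$. Rescaling and averaging over $r$ gives, for $|C|\le k$,
$$
D_\nu(C)-D_\nu(P)\ge\frac1{60k}\sum_{i=1}^k\int\min\Bigl\{\dist(p_i,C)^2,\frac{\|x\|^2}{81}\Bigr\}d\nu(x).
$$
So $P$ is the unique minimizer of $D_\nu$.

Consider any optimal partition of the sample. Its means $c_1,\dots,c_k$ lie in the convex hull of the balls and minimize the empirical version of $D_\nu$. Each sample point belongs to a part with a nearest mean. On $k$-tuples from the convex hull, the empirical errors are uniformly Lipschitz, so by the law of large numbers they converge uniformly to $D_\nu$. Hence, after relabeling, $\varepsilon=\max_i\|c_i-p_i\|$ tends to zero in probability. This statement and the estimates below are uniform over all optimal partitions.

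Suppose that a point $x$ of the $i$th sample is assigned to $c_j$ with $j\ne i$. Then $\|x-p_j\|\le1+2\varepsilon$. Since $\|p_j-p_i\|\ge2$, the point lies in the cap
$$
\Bigl\{x:\ \|x-p_i\|\le 1,\ \Bigl\langle x-p_i,\frac{p_j-p_i}{\|p_j-p_i\|}\Bigr\rangle\ge1-2h\Bigr\}
$$
with $h=\varepsilon$. For $h<1/2$, this cap has probability $O(h^{(n-1)/2})=O(h^3)$. By the Dvoretzky--Kiefer--Wolfowitz inequality, the fraction of the $i$th sample in the cap differs from that probability by $O_P(N^{-1/2})$, uniformly in $h$.

The fraction of misassigned points is therefore $O(\varepsilon^3)+O_P(N^{-1/2})$. The distance from $c_i$ to the mean of the $i$th sample obeys a bound of the same form, and that mean is within $O_P(N^{-1/2})$ of $p_i$. Thus $\varepsilon\le O(\varepsilon^3)+O_P(N^{-1/2})$. Since $\varepsilon\to0$, we conclude that $\varepsilon\le N^{-2/5}$ with probability tending to one.

For $h=N^{-2/5}$, the expected number of sample points in all the caps is $O(Nh^3)=O(N^{-1/5})$. With probability tending to one, these caps contain no sample points, and no point is misassigned.
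\end{proof}

\end{document}
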